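# THE OUTCOME OF A PRICE WAR IN POLYNOMIAL TIME: NEARLY AFFINE MARKETS AND THE ARRIVAL PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the relaxation process in which each of $n$ nodes raises an integer price, up to a ceiling, as long as its surplus is positive. We assume that a unit price rise displaces at most one unit of surplus, and that the surplus stays within $K$ of a given affine function with the same substitution properties. The process may take exponentially many steps, and it need not have a dual cost. We show that its final prices can be computed exactly with $O(n^5K^2\log(2nC))$ evaluations of the surplus, where $C$ bounds the ceilings and the initial surpluses. The method is deterministic, and its remaining work is polynomial in $K$ and the length of the data. It applies to assignment markets with income effects and exponentially many persons, provided the large groups of persons have linear aggregate demand up to rounding. It also determines the outcome of rotor routing on every directed graph. In particular, the ARRIVAL problem is solvable in polynomial time.

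## 1. Introduction

The weakness of an auction with a small bidding increment $\varepsilon$ is the price war. A few units of excess demand circulate among a group of objects, and the prices creep upward for a time proportional to $1/\varepsilon$. For the classical assignment problem, the remedy of Bertsekas [1] is $\varepsilon$-scaling. It works because all persons measure money on a common linear scale, so that an error of size $\varepsilon$ grows only additively along a chain of competitors.

Bidding processes make sense far beyond that setting. In the markets of Crawford and Knoer [2] and Demange and Gale [3], the utility of money may depend on the person and the object. In the nonlinear networks of Rheinboldt [4], the flow on an arc need not be a function of a price difference. Such problems generally have no dual cost, and an error can grow geometrically along a chain. We ask whether the outcome of the price war can still be found without conducting it.

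A bare form of this question is the ARRIVAL problem of Dohrau, Gärtner, Kohler, Matoušek and Welzl [5]. A train moves in a directed graph in which each node uses its two outgoing arcs alternately, and one must decide whether the train reaches a given destination. The train plays the part of the unassigned person, and the number of departures from a node plays the part of its price. The problem lies in NP $\cap$ coNP [5], and it is polynomially solvable on some tree-like graphs [6]. The best general time bound known to us is $2^{O(\sqrt n\log n)}$ [7]. Haslebacher [8] reduced ARRIVAL to finding a fixed point of an $\ell_1$-contraction. Such a point can be approximated with polynomially many queries [9], but that result does not give polynomial running time.

We answer the question under two assumptions, stated precisely in Section 2. First, a unit price rise at a node moves at most one unit of surplus away from that node. Second, the surplus differs by at most $K$ from a known affine function $b-Mp$, where $M$ has nonpositive off-diagonal entries and nonnegative column sums. Our main result, Proposition 4, is that *the exact final prices can be computed in time polynomial in $K$ and the length of the data*, given a subroutine for the surplus. Prices and surpluses may both be exponentially large. It follows that *ARRIVAL is in P* (Proposition 6).

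For markets, earlier algorithms include an approximation scheme for piecewise linear utilities [10] and an equilibrium algorithm for a model with piecewise linear transfers [11]. In these works the persons are listed one by one. Our result also admits groups whose sizes are written in binary, as long as their demand is linear up to rounding throughout the price range (Proposition 5).

Solving the affine problem is not enough. Let node $j$ of a chain $1,\dots,n$ send the train alternately to $j+1$ and back to $1$, with $n+1$ the destination. If all switches initially point forward, the train arrives in $n$ steps. If they all point backward, it leaves node 1 exactly $2^n$ times. The two instances have the same affine approximation.

Our method therefore uses the affine function only to choose where to evaluate the true surplus. Every node keeps weights on its possible final prices. Trial prices are obtained from the affine problem, with each price pulled toward its weighted median by a force of bounded size. The true surplus at the trial prices is then only polynomially large, and it is used as a vote for higher or lower prices. Individual votes can be wrong. We show that their sum favors the correct prices by an inverse polynomial margin until those prices are found.

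Several ingredients are classical. The weights follow probabilistic bisection [12] and the multiplicative updates of [13], [14]. The pull toward the median is in the spirit of the proximal point method [15]. We also use the interpolation of Lovász [16], the link between monotonicity and conservation [17], and the least action principle for abelian networks [18]. Friedrich and Levine [19] accelerate rotor routing by correcting an approximate solution, and the tree in our Proposition 1 is a counterpart of their acyclicity condition on last exits. What is added here is the margin inequality of Proposition 2 and the choice of trial prices that makes it effective.

Section 2 describes the algorithm and Section 3 proves its validity. Section 4 gives an implementation in exact arithmetic, and Section 5 contains the applications.

## 2. Price Adjustment by Means of Voting

There are $n$ nodes, and node $j$ has an integer ceiling $C_j\ge 0$. Let $B$ be the set of integer vectors $p$ with $0\le p_j\le C_j$ for all $j$. A *surplus function* $g:B\to\mathbb Z^n$ is available as a subroutine. We write $e_k$ for the $k$th unit vector, $\mathbf 1$ for the vector of ones, and $\mathbf 1_S$ for the indicator of a set $S$. Let

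$$C=\max\{1,\ \max_j C_j,\ \max_j|g_j(0)|\}.$$

**Assumption 1:** Whenever $p$ and $p+e_k$ are in $B$, the difference $g(p+e_k)-g(p)$ is $0$, or $-e_k$, or $e_j-e_k$ for some $j\ne k$.

**Assumption 2:** We are given an integer $K\ge1$, a rational vector $b$, and a rational matrix $M$ such that $M_{jk}\le0$ for $j\ne k$, $\sum_jM_{jk}\ge0$ for all $k$, and

$$|g_j(p)-(b-Mp)_j|\le K\qquad\text{for all } j \text{ and all } p\in B.$$

By Assumption 1, a price rise inside a set $S$ cannot increase the total surplus of $S$, and a rise outside $S$ cannot decrease it. Hence we have the *comparison property*

$$p_j\le q_j\ \ (j\in S),\quad p_j\ge q_j\ \ (j\notin S)\quad\Longrightarrow\quad\sum_{j\in S}g_j(p)\ge\sum_{j\in S}g_j(q).\tag{1}$$

The *relaxation process* starts at $p=0$. It repeatedly chooses a node $j$ with $g_j(p)>0$ and $p_j<C_j$, and increases $p_j$ by one. Call a vector in $B$ *stable* if it has no such node.

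If $q$ is stable, the process maintains $p\le q$. Indeed, if $p\le q$ and $p_j=q_j<C_j$, then (1) gives $g_j(p)\le g_j(q)\le0$, so $j$ is not chosen. Thus the process ends at the least stable vector, whatever the order of the rises. We denote this vector by $p^*$, and our task is to compute it.

Just after a rise at $j$ we have $g_j\ge0$, and rises at other nodes preserve this. Therefore

$$g_j(p^*)>0\ \Rightarrow\ p^*_j=C_j,\qquad\qquad g_j(p^*)<0\ \Rightarrow\ p^*_j=0.\tag{2}$$

It is convenient to remove the bounds on prices. For $x\in\mathbb R^n$, let $[x]$ be obtained by projecting each $x_j$ on $[0,C_j]$. Define

$$h(p)=g([p])-(p-[p])\quad(p\in\mathbb Z^n),\qquad\qquad \hat p=p^*+g(p^*).$$

If $p_k<0$ or $p_k\ge C_k$, then $h(p+e_k)-h(p)=-e_k$. So $h$ satisfies Assumption 1 and (1) on all of $\mathbb Z^n$. By (2), $[\hat p]=p^*$ and $h(\hat p)=0$. We claim that

$$p\in\mathbb Z^n,\quad h(p)\le0\quad\Longrightarrow\quad p\ge\hat p.\tag{3}$$

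To see this, put $q=[p]$, so that $g(q)\le p-q$. If $q_j<C_j$, then $p_j\le q_j$ and $g_j(q)\le0$. Thus $q$ is stable and $q\ge p^*$. When $q_j=p_j^*$, (1) gives $p_j\ge q_j+g_j(q)\ge\hat p_j$. When $q_j>p_j^*$, we have $q_j>0$ and $p_j^*<C_j$, so $p_j\ge q_j>p^*_j\ge\hat p_j$. This proves (3).

We extend $h$ and its approximation to real vectors by

$$H(x)=\int_0^1h(\lfloor x+s\mathbf 1\rfloor)\,ds,\qquad\qquad \ell(x)=b-M[x]-(x-[x]).$$

One value of $H$ takes at most $n+1$ evaluations of $g$. Rounding preserves the order in each coordinate, so $H$ also has property (1). Each term of $\ell$ depends on one coordinate and is affine between consecutive integers, so $\ell(x)=\int_0^1\ell(\lfloor x+s\mathbf 1\rfloor)\,ds$. Assumption 2 then gives

$$|H_j(x)-\ell_j(x)|\le K\qquad\text{for all } j\text{ and all }x\in\mathbb R^n.\tag{4}$$

The parameters of the algorithm are

$$w=\frac1{2n},\qquad R=(n+3)C,\qquad D=4nR,\qquad \Lambda=12n^2(K+1)^2,\qquad T=32n^2\Lambda\lceil\log_2D\rceil .$$

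Assumption 1 implies $|g_j(p)|\le(n+1)C$ on $B$, so $|\hat p_j|\le R-1$.

Divide $[-R,R]$ into $D$ intervals of length $w$, called *cells*. For a cell $c$ and a real number $\xi$, let $\phi_c(\xi)\in[0,1]$ be the fraction of $c$ that lies above $\xi$. Node $j$ keeps a weight $W_{jc}$ for each cell, initially 1. Put

$$u_j(\xi)=\frac{\sum_cW_{jc}\,\phi_c(\xi)}{\sum_cW_{jc}}-\frac12 .$$

This function decreases from $1/2$ to $-1/2$ and vanishes at the weighted median. The algorithm performs $T$ iterations, each with two phases.

**Pricing Phase:** Find a vector $x$ such that

$$|\ell_j(x)+\Lambda u_j(x_j)|\le\tfrac12,\qquad j=1,\dots,n.\tag{5}$$

If $h(\lceil x\rceil)\le0$, record the integer vector $\lceil x\rceil$.

**Voting Phase:** Compute $z=H(x)-\frac w2\mathbf 1$. For each node $j$ and each cell $c$, set

$$W_{jc}:=W_{jc}\left(1+\frac{z_j}{\Lambda}\Big(\phi_c(x_j)-\frac12\Big)\right).\tag{6}$$

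At the end, the algorithm selects a recorded vector $p$ with the smallest sum of coordinates and returns $[p]$.

Section 4 shows how to satisfy (5) and how to store the weights compactly. For now, define $r_j=z_j+\Lambda u_j(x_j)$. From (4), (5) and $w/2\le1/4$ we obtain

$$|r_j|\le K+1,\qquad\qquad|z_j|\le\frac\Lambda2+K+1\le\Lambda.\tag{7}$$

Every factor in (6) therefore lies in $[1/2,3/2]$, and the weights remain positive.

## 3. Properties of the Algorithm

The analysis uses a short segment ending at $\hat p$ along which all nodes have the same surplus. The algorithm does not need to know this segment.

**Proposition 1:** There is a vector $y\in\{1,\dots,n\}^n$ such that

$$H(\hat p-twy)=tw\mathbf 1\qquad\text{for all }t\in[0,1].\tag{8}$$

**Proof:** For real vectors $y\ge0$ define

$$\Psi(y)=\int_0^\infty h\big(\hat p-\mathbf 1_{\{j\,:\,y_j>s\}}\big)\,ds .$$

The integral is finite because $h(\hat p)=0$. The function $\Psi$ is continuous and positively homogeneous, and $\Psi_j$ is nonincreasing in $y_k$ for $k\ne j$. For $y\in[0,1]^n$ we have $\Psi(y)=H(\hat p-y)$.

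Given $y$, order the nodes so that $y_{k_1}\ge\dots\ge y_{k_n}$. Let $S_i=\{k_1,\dots,k_i\}$, let $S_0$ be empty, and put

$$a_{k_i}=h(\hat p-\mathbf 1_{S_i})-h(\hat p-\mathbf 1_{S_{i-1}}).$$

Then $\Psi(y)=\sum_ky_ka_k$, and each $a_k$ is $0$, $e_k$, or $e_k-e_j$. Form a graph with an extra node 0. It has the arc $(k,0)$ when $a_k=e_k$, the arc $(k,j)$ when $a_k=e_k-e_j$, and no arc out of $k$ when $a_k=0$. Put flow $y_k$ on the arc out of $k$. Then $\Psi_j(y)$ is the net outflow of node $j$.

We first show that $\Psi(y)\le0$ forces $y=0$. The sum of the coordinates of $\Psi(y)$ is the flow into node 0, which is nonnegative. Hence $\Psi(y)=0$ and the flow is a circulation. Since each node has at most one outgoing arc, the arcs with positive flow form disjoint cycles, and $y$ is constant on each cycle.

Suppose that $y\ne0$, and let $S$ be the set where $y$ is largest. It is one of the sets $S_i$. Each $k\in S$ either has $a_k=0$ or lies on a cycle contained in $S$. Thus

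$$h(\hat p-\mathbf 1_S)=\sum_{k\in S}a_k=0,$$

contrary to (3).

It follows that the closed set $Y=\{y\ge0:\Psi(y)\le\mathbf 1\}$ is bounded. Otherwise, normalizing an unbounded sequence in $Y$ and taking a limit would give a nonzero $y$ with $\Psi(y)\le0$. Since $0\in Y$, we may choose $y\in Y$ with the largest sum of coordinates. If $\Psi_j(y)<1$, a small increase of $y_j$ would stay in $Y$. Therefore $\Psi(y)=\mathbf 1$.

In the graph belonging to this $y$, each of the nodes $1,\dots,n$ has net outflow one and so has an outgoing arc. There is no directed cycle, because no arc would leave its node set. The arcs thus form a tree directed toward 0, and $y_k$ is the number of nodes in the subtree of $k$. Hence $y_k\in\{1,\dots,n\}$. Finally, $twy\in[0,1/2]^n$, and (8) follows by homogeneity. **Q.E.D.**

Fix this vector $y$, and let $I_j=[\hat p_j-wy_j,\ \hat p_j]$. This interval is a union of $y_j$ cells and has length at most $1/2$. For a vector $x$, let $\tau_j$ be the fraction of $I_j$ above $x_j$:

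$$\tau_j=\frac1{y_j}\sum_{c\subseteq I_j}\phi_c(x_j).\tag{9}$$

The next result says that the votes, taken together, favor the intervals $I_j$.

**Proposition 2:** For every $x\in\mathbb R^n$, the vector $z=H(x)-\frac w2\mathbf 1$ satisfies

$$\sum_jz_j\Big(\tau_j-\frac12\Big)\ \ge\ \frac w2\sum_j\Big(\tau_j-\frac12\Big)^2.\tag{10}$$

If $\lceil x\rceil\ne\hat p$, the right side is at least $1/(16n)$.

**Proof:** Write $x(t)=\hat p-twy$. For $t\in(1/2,1)$, let $S_t=\{j:\tau_j>t\}$. We have $x_j<x_j(t)$ on $S_t$ and $x_j\ge x_j(t)$ outside $S_t$. The comparison property and (8) give

$$\sum_{j\in S_t}z_j\ \ge\ w\Big(t-\frac12\Big)|S_t|.$$

For $t\in(0,1/2)$, let $S'_t=\{j:\tau_j<t\}$. Now $x_j>x_j(t)$ on $S'_t$ and $x_j\le x_j(t)$ outside it, so

$$-\sum_{j\in S'_t}z_j\ \ge\ w\Big(\frac12-t\Big)|S'_t|.$$

Integrate each inequality over its range of $t$ and add the results. Node $j$ contributes $z_j(\tau_j-1/2)$ on the left and $\frac w2(\tau_j-1/2)^2$ on the right. This is (10).

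If $0<\tau_j<1$ for every $j$, then $\hat p_j-1/2<x_j<\hat p_j$ for every $j$, and $\lceil x\rceil=\hat p$. Otherwise some $\tau_j$ is 0 or 1, and the right side of (10) is at least $w/8=1/(16n)$. **Q.E.D.**

**Proposition 3:** Under Assumptions 1 and 2, the algorithm returns $p^*$, for any choice of trial vectors satisfying (5).

**Proof:** Consider

$$\Phi=\sum_j\left(\ln\sum_cW_{jc}-\frac1{y_j}\sum_{c\subseteq I_j}\ln W_{jc}\right).$$

This quantity is nonnegative, and initially it equals $n\ln D$.

In one iteration, the total weight of node $j$ is multiplied by $1+z_ju_j(x_j)/\Lambda$, where $u_j$ refers to the weights before the update. We use $\ln(1+v)\le v$ for the total weights. For the individual weights we use $\ln(1+v)\ge v-v^2$, which holds for $|v|\le1/2$ and so applies by (7). In view of (9), the change of $\Phi$ satisfies

$$\Delta\Phi\le\sum_j\left(\frac{z_ju_j(x_j)}\Lambda+\frac{z_j^2}{4\Lambda^2}\right)-\frac1\Lambda\sum_jz_j\Big(\tau_j-\frac12\Big).$$

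Substituting $\Lambda u_j(x_j)=r_j-z_j$, we find that the $j$th term of the first sum is

$$\frac{z_jr_j-\frac34z_j^2}{\Lambda^2}\ \le\ \frac{r_j^2}{3\Lambda^2}.$$

By (7), the first sum is at most $n(K+1)^2/(3\Lambda^2)=1/(36n\Lambda)$. If $\lceil x\rceil\ne\hat p$, Proposition 2 gives

$$\Delta\Phi\le\frac1{36n\Lambda}-\frac1{16n\Lambda}\le-\frac1{32n\Lambda}.$$

If this happened in all $T$ iterations, the final value of $\Phi$ would be at most $n\ln D-n\log_2D<0$, which is impossible.

Hence $\lceil x\rceil=\hat p$ in some iteration, and $\hat p$ is recorded because $h(\hat p)=0$. By (3), every recorded vector is at least $\hat p$. The algorithm therefore selects $\hat p$ and returns $[\hat p]=p^*$. **Q.E.D.**

## 4. Implementation in Exact Arithmetic

The number of cells may be exponential, but they need not be listed. The factor in (6) has one value on all cells below $x_j$ and one value on all cells above $x_j$. At most one cell is of neither kind. After $t$ iterations, the weights of a node are therefore constant on each of at most $2t+1$ blocks of consecutive cells, and we store only these blocks. The function $u_j$ is piecewise linear with $O(T)$ breakpoints.

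For the pricing phase, define

$$\Gamma(x)=M[x]+(x-[x])-\Lambda\big(u_1(x_1),\dots,u_n(x_n)\big).$$

Condition (5) says that $\Gamma(x)$ is within $1/2$ of $b$ in every coordinate. We solve $\Gamma(x)=b$ exactly and then round. The method is piecewise linear path following [20], made monotone by the sign pattern of the matrix, as in [21].

The map $\Gamma$ is a sum of continuous piecewise linear functions of single coordinates. Let $J$ be its matrix of right derivatives at some point, and let $d_k\ge0$ be minus the right derivative of $u_k$. Column $k$ of $J$ is

$$Me_k+\Lambda d_ke_k\quad\text{if }0\le x_k<C_k,\qquad\qquad(1+\Lambda d_k)e_k\quad\text{otherwise}.$$

In the first case $d_k>0$, since all weights are positive. Thus $J$ has nonpositive off-diagonal entries and positive column sums. Write $J=(I-Q)E$, where $E$ is the diagonal part of $J$. Then $Q\ge0$ has column sums less than one, so

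$$J^{-1}=E^{-1}(I+Q+Q^2+\cdots)\ge0.$$

Start at the point with coordinates $x^0_j=\min\{-R,b_j\}$. There $\Gamma_j(x^0)=x_j^0-\Lambda/2$, so $v=b-\Gamma(x^0)\ge0$. We follow solutions of

$$\Gamma(x)=\Gamma(x^0)+sv$$

as $s$ increases from 0 to 1. At each stage we move in the direction $J^{-1}v$ until $s=1$ or some coordinate reaches its next breakpoint. The direction is nonnegative, so the right derivatives are the relevant ones and no breakpoint is reached twice. There are $O(nT)$ stages.

The endpoint of a stage solves a nonsingular linear system in $(x,s)$. This system consists of the equations of the current affine piece, together with the equation fixing $s$ or the coordinate that has just reached a breakpoint. Its solution has length polynomial in the description of $\Gamma$ and $b$.

It remains to keep the weights short. Let $L$ be the least integer with

$$L\ge1+2n\Lambda+\max_j\sum_k|M_{jk}|.$$

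Each $u_j$ has slope at most $1/w=2n$ in absolute value, so $\Gamma$ is $L$-Lipschitz in the maximum norm. Rounding each coordinate of the exact solution down to a multiple of $1/(2L)$ therefore gives a vector satisfying (5). For this vector, $z_j$ is a multiple of $1/(4nL)$ and $\phi_c(x_j)-1/2$ is a multiple of $1/(2L)$. Every factor in (6) is then a multiple of $1/(8nL^2\Lambda)$, and the weights have $O(T\log(nL\Lambda))$ bits throughout.

Each iteration evaluates $g$ at most $n+2$ times. Together with Proposition 3, this proves our main result.

**Proposition 4:** Under Assumptions 1 and 2, the final price vector $p^*$ of the relaxation process can be computed exactly by a deterministic algorithm with $O(n^5K^2\log(2nC))$ evaluations of $g$. The number of additional bit operations is polynomial in $n$, $K$, $\log C$, and the binary length of $b$ and $M$.

## 5. Large Markets and Switching Networks

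### Markets with income effects

Consider $n$ types of objects, with $\sigma_j$ identical copies of type $j$. Prices are measured in units of the bidding increment $\varepsilon$ and range over $0,\dots,P$. Buying nothing is called option 0, and its price is always zero. The persons form $m$ groups, each of one of two kinds.

a) An *individual* has a utility for each type that is an arbitrary nonincreasing function of its price, and a fixed utility for option 0. She takes a best option, breaking ties by a fixed order. Her choice is supplied by a subroutine.

b) A *linear population* consists of persons $r=1,\dots,N$ who must choose between two given options $j\ne k$. At prices $\pi_j,\pi_k$, person $r$ has utility $a-\alpha\pi_j$ for $j$ and $r-\beta\pi_k$ for $k$, with ties going to $j$. The rational data $a,\alpha,\beta$ and the size $N$ depend on the group and must satisfy

$$0\le\alpha,\beta\le1,\qquad a-\alpha P\ge0,\qquad a+\beta P\le N.\tag{11}$$

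By (11), exactly $\lfloor a-\alpha\pi_j+\beta\pi_k\rfloor$ members of a linear population choose $j$. The ratios of $\alpha$ to $\beta$ in different populations need not be compatible with any common scale for money.

The auction quotes each price increase to the groups one at a time, in rotation. Type $j$ has a counter $p_j\in\{0,\dots,mP\}$, and group $i\in\{1,\dots,m\}$ is quoted the price

$$\pi_{ij}=\left\lfloor\frac{p_j+m-i}m\right\rfloor .$$

Starting from zero, the counter of any overdemanded type is advanced, unless it is at its ceiling.

**Proposition 5:** For a market consisting of individuals and of linear populations satisfying (11), the final counters and choices of this auction can be computed in polynomial time with polynomially many calls to the subroutines. Supplies, population sizes and $P$ may be given in binary, and the choices of a population are reported by a threshold.

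If no counter ends at its ceiling, the choices form a feasible assignment with the following properties at the prices $\bar\pi_j=\lfloor p^*_j/m\rfloor$. Every copy with a positive price is sold. Moreover, no person would prefer another option available to her if the prices of all other types were higher by one increment.

**Proof:** Let $g_j(p)$ be the demand for type $j$ minus $\sigma_j$. Advancing $p_j$ raises the price of $j$ by one unit for exactly one group. At most one person changes her choice, and she moves away from $j$. So Assumption 1 holds.

To obtain $b-Mp$, omit the individuals, replace each $\pi_{ij}$ by $p_j/m$, and drop the rounding in the demand of each population. The matrix $M$ has the required signs and column sums. The error in any coordinate is at most one per individual and at most $1+\alpha+\beta\le3$ per population. Assumption 2 thus holds with $K=3m$, and Proposition 4 applies.

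The remaining assertions follow from (2) and from $\bar\pi_j\le\pi_{ij}\le\bar\pi_j+1$. **Q.E.D.**

The last property is the counterpart of the $\varepsilon$-complementary slackness of [1]. It holds for each person, although the running time depends only logarithmically on the population sizes.

### Switching networks

Consider a directed graph with $m$ arcs, $n$ ordinary nodes, and any number of terminals. Loops and parallel arcs are allowed. Each ordinary node $k$ has a list of $d_k\ge1$ outgoing arcs, which it uses cyclically, starting with the first. It initially holds $b_k\ge0$ tokens. A move sends one token from an ordinary node along the next arc of that node's list. Tokens that reach a terminal remain there.

**Proposition 6:** The following can be done in deterministic polynomial time, with all numbers given in binary.

a) If a terminal is reachable from every ordinary node, compute how many times each arc is used until all tokens have reached terminals.

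b) Decide the ARRIVAL problem.

c) For a single token on any such graph, compute its position and the state of all switches after a given number $Z$ of moves, or on reaching a terminal if that happens earlier.

**Proof:** Let $p_k$ count the departures from node $k$. The $r$th arc in its list has then been used

$$f_{kr}(p_k)=\left\lfloor\frac{p_k+d_k-r}{d_k}\right\rfloor$$

times. Define

$$g_j(p)=b_j-p_j+\sum_{\text{arcs }(k,r)\text{ entering }j}f_{kr}(p_k).$$

Along any sequence of moves, $g_j(p)$ is the number of tokens at $j$. The relaxation process is therefore the token process with at most $C_j$ departures allowed from node $j$.

A unit rise of $p_k$ increases exactly one $f_{kr}$ by one, so Assumption 1 holds. Let $Q_{jk}$ be the fraction of the arcs out of $k$ that enter $j$. Since $|f_{kr}(p_k)-p_k/d_k|<1$, Assumption 2 holds with $M=I-Q$ and $K=m$. Proposition 4 thus computes the outcome in polynomial time for any ceilings given in binary.

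a) Let $N$ be the number of tokens. An arc from $k$ to $j$ is used at most $p_j+N$ times, where we take $p_j=0$ for a terminal. Hence

$$p_k<m(p_j+N+1)$$

at all times. By induction, $p_k<(N+1)(2m)^i$ for an ordinary node at distance $i$ from the terminals. The ceilings $C_j=(N+1)(2m)^n$ are consequently never reached. With these ceilings all tokens end at terminals, and the required numbers are $f_{kr}(p_k^*)$.

b) Declare the destination to be a terminal, and do the same for every node from which the destination is unreachable. If the origin is now a terminal, the answer is immediate. Otherwise apply a) with one token at the origin. The train arrives if and only if an arc entering the destination is used.

c) First set all ceilings to $Z$. If the process makes fewer than $Z$ moves, the token has reached a terminal and $p^*$ gives the answer. Otherwise fix a node $k$ and lower only its ceiling, to some $q\le Z$. The total number of moves, $\sum_jp_j^*$, is at least $Z$ exactly when the unrestricted walk leaves $k$ at most $q$ times in its first $Z$ moves. Bisection on $q$ finds this number of departures. Doing so for every $k$ gives the departure vector $p$ at time $Z$. The residues of $p_k$ modulo $d_k$ give the switches, and the arc counts $f_{kr}(p_k)$ locate the token. **Q.E.D.**

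Two limitations remain. The running time is polynomial in $K$ rather than in $\log K$. We therefore obtain no polynomial bound for markets with exponentially large groups of *identical* persons, whose demand jumps. Also, the voting phase treats the nodes separately once $H(x)$ is known, but the pricing phase couples them through $M$. We make no claim of a fast parallel or distributed implementation.
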